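# Rounding by Order Statistics: A 3.308-Approximation for Metric Labeling with the Truncated Linear Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric labeling problem, objects receive labels so as to minimize the sum of assignment costs and of weighted distances between the labels of related objects. For the truncated linear metric $d(i,j)=\min\{M,|i-j|\}$, Gupta and Tardos gave a 4-approximation algorithm. Chekuri, Khanna, Naor and Zosin lowered the factor to $2+\sqrt2\approx 3.414$ by rounding the earthmover linear program.

We give a deterministic polynomial-time 3.308-approximation algorithm for this metric. The guarantee holds for every graph, all non-negative costs and weights, and every positive integer $M$. It also bounds the integrality gap of the earthmover program for this metric. Our rounding examines a random window of labels. It decides whether to label an object by comparing a random number with an order statistic of that object's prefix and suffix sums in the window.

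## 1 Introduction

Many classification tasks combine evidence about individual objects with evidence that certain pairs of objects should be classified alike. The metric labeling problem of Kleinberg and Tardos [6] expresses such a task as a minimization problem. How well it can be approximated depends on the metric placed on the labels. This paper improves the approximation factor for the truncated linear metric.

**The Metric Labeling Problem.** The input consists of a set $P$ of $n$ objects, a set $L$ of $l$ labels with a metric $d$, and a graph $G=(P,E)$. Giving label $i$ to object $p$ has an *assignment cost* $c(p,i)\ge0$. Every edge $e$ has a weight $w_e\ge0$, and its *separation cost* is $w_e$ times the distance between the labels of its ends. Costs and weights are rational. We seek a labeling $f:P\to L$ that minimizes

$$Q(f)=\sum_{p\in P}c(p,f(p))+\sum_{e=\{p,q\}\in E}w_e\,d(f(p),f(q)).$$

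**The Truncated Linear Metric.** Throughout the paper $L=\{1,\dots,l\}$ and $d(i,j)=\min\{M,|i-j|\}$, where the positive integer $M$ is part of the input. This metric is used in image restoration and stereo vision, where labels stand for intensities or disparities [2, 4]. A gradual change along a surface is charged in proportion to its size, while a jump at the boundary of an object is charged a fixed amount. The metric is uniform when $M=1$, and it is the line metric when $M\ge l-1$.

**Previous Results.** The two extreme cases are well understood. For the line metric, one minimum cut computation gives an optimal labeling [1, 5]. For the uniform metric, Kleinberg and Tardos [6] gave a 2-approximation by randomized rounding. By the work of Manokaran, Naor, Raghavendra and Schwartz [10], no smaller constant is achievable there under the Unique Games Conjecture, unless P = NP.

For general $M$, the expansion moves of Boykov, Veksler and Zabih [2] give a factor of $2M$. Gupta and Tardos [4] obtained the first constant factor, 4, by a local search that relabels objects with labels from a random interval. Chekuri, Khanna, Naor and Zosin [3] introduced the earthmover relaxation and rounded it within a factor of $2+\sqrt2$. Kumar, Veksler and Torr [8] matched this factor with moves based on minimum cuts, and Kumar [7] extended the correspondence between roundings and moves to a broad class of rounding procedures. To our knowledge, $2+\sqrt2$ is the best factor in the literature for general $M$.

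**Our Results.** Consider a feasible solution of the earthmover relaxation with assignment cost $A_{LP}$ and separation cost $S_{LP}$. We show how to find, deterministically and in polynomial time, a labeling $f$ with

$$Q(f)\le1.55\,A_{LP}+3.308\,S_{LP}.$$

Applied to an optimal solution of the relaxation, this is a 3.308-approximation algorithm.

We build on the earlier roundings. The random intervals come from [4]. The relaxation, and the use of a common random number to select a label inside an interval, come from [3]. Labeling the objects over many rounds, and derandomizing by conditional expectations, follow [6]. The new ingredient is the rule that decides which objects are labeled in a round.

In [3], an object is labeled when the random number is at most its total fractional mass in the interval. That rule gives each object each label with exactly the probability prescribed by the relaxation, so it is a coupling in the sense studied by Li and Anantharam [9]. We replace the total mass by the $K$-th largest of the object's prefix and suffix sums, where $K$ has a truncated geometric distribution. This changes the label probabilities, which explains the factor 1.55 on $A_{LP}$ where [3] has the factor 1. In return, we obtain a better bound on the separation cost. Unlike the algorithms of [4, 8], ours has to solve a linear program.

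## 2 The relaxation and random windows

The earthmover relaxation [3] has a probability vector $x_p$ on $L$ for each object $p$. For each edge $e=\{p,q\}$ it has variables $y_e(i,j)\ge0$ satisfying

$$\sum_j y_e(i,j)=x_p(i),\qquad \sum_i y_e(i,j)=x_q(j).$$

Write

$$A_p=\sum_i c(p,i)\,x_p(i),\qquad D_e=\sum_{i,j}d(i,j)\,y_e(i,j).$$

The objective is to minimize $A_{LP}+S_{LP}$, where $A_{LP}=\sum_pA_p$ and $S_{LP}=\sum_ew_eD_e$. Each labeling gives a feasible solution of the same cost, so the optimum of the relaxation is at most the cost of an optimal labeling $f^*$. From now on we fix a feasible rational solution.

We may assume that $M\le l$ and that $M$ is a multiple of 11. For the first assumption, replace $M$ by $\min\{M,l\}$, which leaves $d$ unchanged. For the second, rename each label $i$ as $11i$, multiply $M$ and $l$ by 11, and divide the edge weights by 11. The new labels in between receive assignment cost zero and fractional mass zero. The cost of the fractional solution is unchanged, as is the cost of any labeling that avoids the new labels. Our algorithm gives $p$ the label $i$ only if $x_p(i)>0$, so it does avoid them.

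Set

$$h=\tfrac{20}{11}M.$$

A *window* is a set $I=\{r+1,\dots,r+h\}$ with integer offset $1-h\le r\le l-1$. There are $N=l+h-1$ windows. Vectors indexed by $L$ are extended by zero to the other integers.

**Fact 2.1** *Fix $1\le a\le b\le h$, and say that the window with offset $r$ selects the integers $r+a,\dots,r+b$. Each label is selected by exactly $b-a+1$ windows. For two consecutive labels, exactly two windows select one of them but not the other.*

Indeed, the offsets that select label $i$ are $i-b,\dots,i-a$, and all of these are in the allowed range.

Fix a window $I$ with offset $r$. For a vector $x$ and $1\le i\le h$, define the prefix and suffix sums of length $i$ by

$$u_i(x)=\sum_{j=1}^{i}x(r+j),\qquad v_i(x)=\sum_{j=h-i+1}^{h}x(r+j).$$

Let $m(x)=u_h(x)=v_h(x)$ be the mass of the window. The *list* of $I$ consists of the $2h-1$ linear functions

$$u_1,\dots,u_{h-1},\quad v_1,\dots,v_{h-1},\quad m/2.$$

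Let $\tau_k(x)$ be the $k$-th largest of their values at $x$, counted with multiplicity. The dependence of these quantities on $I$ is left implicit.

**Fact 2.2** *For every probability vector $x$, we have $\tau_h(x)=m(x)/2$, and $\tau_k(x)\le m(x)\le1$ for all $k$.*

The first statement holds because $u_i+v_{h-i}=m$. In each of these $h-1$ pairs, one value is at least $m/2$ and the other is at most $m/2$. The second statement holds because $x$ is non-negative.

## 3 The rounding algorithm

Let

$$\rho=1-\frac1{2M},\qquad \gamma=\rho^{h-1}.$$

We use the distribution on $\{1,\dots,h\}$ given by

$$\lambda_k=\frac{\rho^{k-1}}{2M}\quad(1\le k<h),\qquad \lambda_h=\gamma.$$

Since $\sum_{k<j}\lambda_k=1-\rho^{j-1}$ for $j\le h$, these numbers sum to one. They also satisfy

$$2M\lambda_j+\sum_{k<j}\lambda_k=1\qquad(1\le j<h).\tag{3.1}$$

A *round* makes four independent random choices:

- a uniformly random window $I=\{r+1,\dots,r+h\}$;
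- a *side*, left or right, each with probability $1/2$;
- a *rank* $K$, with $\Pr[K=k]=\lambda_k$;
- a uniformly random number $\theta\in(0,1]$.

These choices map each probability vector $x$ to a label or to the symbol $\bot$, meaning "no label":

$$\phi(x)=\begin{cases}\bot&\text{if }\theta>\tau_K(x),\\ r+\min\{i:u_i(x)\ge\theta\}&\text{if }\theta\le\tau_K(x)\text{ and the side is left},\\ r+h+1-\min\{i:v_i(x)\ge\theta\}&\text{if }\theta\le\tau_K(x)\text{ and the side is right}.\end{cases}$$

The minima exist by Fact 2.2. Since $\theta>0$, a label $i$ can be returned only if $x(i)>0$.

**Algorithm Rank-Rounding:**

> start with all objects unlabeled
> **repeat**
> &emsp; choose $I$, the side, $K$ and $\theta$
> &emsp; **for** each unlabeled object $p$ with $\phi(x_p)\ne\bot$
> &emsp;&emsp; give $p$ the label $\phi(x_p)$
> **until** every object is labeled.

To see why the rank is chosen in this way, consider how $\phi(x)$ responds to a small change in $x$. If the threshold $\tau_K(x)$ crosses $\theta$, the object gains or loses its label, and we must be prepared to pay $M$. If a prefix or suffix sum crosses $\theta$, the label moves by one step, and we pay 1.

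The threshold $m/2$ is attractive because it moves only half as fast as $m$. Used alone, however, it has a drawback. The sums below the threshold move the label, those above it do not, and a worst-case analysis must allow for any given sum being below it. Our distribution makes use of the sums that are above. The higher a sum ranks, the less often it moves the label and the more often it serves as the threshold. Equation (3.1) says that these two costs always add up to 1.

Subsection 3.1 makes this precise for a single window. Subsection 3.2 sums over the windows, bounds the cost of the labeling, and removes the randomness.

### 3.1 A single window

Extend $d$ to a metric $\hat d$ on $L\cup\{\bot\}$ by setting $\hat d(i,\bot)=M$ for every label $i$. For a window $I$ and a real vector $z$, define the seminorm

$$\|z\|_I=\sum_{i=1}^{h-1}\bigl(|u_i(z)|+|v_i(z)|\bigr)+M\gamma\,|m(z)|.$$

**Lemma 3.1** *For all probability vectors $x,x'$ and every window $I$,*

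$$2\,\mathbf E\bigl[\hat d(\phi(x),\phi(x'))\mid I\bigr]\le\|x-x'\|_I .$$

**Proof:** Call $x$ and $x'$ *compatible* if the list of $I$ can be ordered as $F_1,\dots,F_{2h-1}$, with $F_h=m/2$, so that $F_1\ge\dots\ge F_{2h-1}$ holds at both $x$ and $x'$. We first prove the lemma for compatible vectors.

Say that $\theta$ *splits* $F_j$ if exactly one of $F_j(x)$ and $F_j(x')$ is smaller than $\theta$. Both values lie in $[0,1]$, so this event has probability

$$\delta_j=|F_j(x-x')|.$$

Condition on $K=k$, so that $\tau_K$ equals $F_k$ at both vectors. If both outcomes are $\bot$, the distance is zero. Exactly one outcome is $\bot$ if and only if $\theta$ splits $F_k$, and then the distance is $M$.

In the remaining case both outcomes are labels, and $\theta\le\min\{F_k(x),F_k(x')\}$. If the side is left, then

$$\phi(x)=r+1+|\{i\le h-1:u_i(x)<\theta\}|,$$

and the same formula holds for $x'$. So the distance between the two labels is at most the number of functions among $u_1,\dots,u_{h-1}$ that $\theta$ splits. If the side is right, the same is true of $v_1,\dots,v_{h-1}$. Moreover, $\theta$ splits no $F_j$ with $j\le k$, because both values of such a function are at least $\theta$.

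Each $F_j$ with $j\neq h$ belongs to exactly one side. Adding the bounds for the two sides therefore gives

$$2\,\mathbf E\bigl[\hat d(\phi(x),\phi(x'))\mid I,\,K=k\bigr]\le2M\delta_k+\sum_{j>k,\ j\ne h}\delta_j.$$

Multiply by $\lambda_k$, sum over $k=1,\dots,h$, and collect the coefficient of each $\delta_j$.

- For $j<h$ the coefficient is $2M\lambda_j+\sum_{k<j}\lambda_k$, which is 1 by (3.1).
- For $j>h$ it is $\sum_{k\le h}\lambda_k=1$.
- For $j=h$ it is $2M\gamma$, and $\delta_h=|m(x-x')|/2$.

The total is exactly $\|x-x'\|_I$.

Now let $x$ and $x'$ be arbitrary, and consider the line segment joining them. It consists of probability vectors. Two functions of the list either agree on the whole segment or agree at no more than one point of it. Cut the segment at all such isolated points, obtaining finitely many closed pieces.

On each piece, sort the list by its values at the midpoint, with $m/2$ in position $h$. This is possible by Fact 2.2. Functions that are tied at the midpoint agree on the whole segment, and the others keep their weak order throughout the piece. Hence the two ends of each piece are compatible.

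The left side of the claimed inequality satisfies the triangle inequality, since $\hat d$ is a metric. The right side is additive over consecutive pieces of a line segment. Summing over the pieces proves the lemma. ■

### 3.2 The analysis

Lemma 3.1 bounds how much a round can separate two objects. We need to compare this with the probability that a round labels an object. Set

$$Z=2(h-M+M\gamma)-1.$$

**Lemma 3.2** *For every probability vector $x$ and every label $i$,*

$$\Pr[\phi(x)\ne\bot]\ge\frac Z{2N}\qquad\text{and}\qquad\Pr[\phi(x)=i]\le\frac hN\,x(i).$$

**Proof:** For the second bound, the window must contain $i$, which has probability $h/N$. Given the window and the side, $\theta$ must then lie in an interval of length $x(i)$.

For the first bound, we start from

$$\Pr[\phi(x)\ne\bot]=\frac1N\sum_I\sum_{k=1}^h\lambda_k\,\tau_k(x).$$

In each window, let $H_1,\dots,H_{h-1}$ be the first $h-1$ terms of the sequence $u_{h-1},v_{h-1},u_{h-2},v_{h-2},\dots$. These are distinct members of the list, and $H_k$ is a sum of length $h-\lceil k/2\rceil$. For each $j<h$, the sum $\tau_1(x)+\dots+\tau_j(x)$ of the $j$ largest values is at least $H_1(x)+\dots+H_j(x)$. As $\lambda_1\ge\dots\ge\lambda_{h-1}\ge0$, summation by parts gives

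$$\sum_{k<h}\lambda_k\,\tau_k(x)\ge\sum_{k<h}\lambda_k\,H_k(x).$$

By Facts 2.1 and 2.2,

$$\sum_IH_k(x)=h-\lceil k/2\rceil\ge h-\frac{k+1}2\qquad\text{and}\qquad\sum_I\tau_h(x)=\frac h2.$$

It follows that

$$2N\Pr[\phi(x)\ne\bot]\ge\sum_{k<h}\lambda_k(2h-1-k)+\gamma h=2h-1-\mathbf E[K]+\gamma.$$

Finally,

$$\mathbf E[K]=\sum_{j=0}^{h-1}\rho^j=2M(1-\rho^h)=2M-(2M-1)\gamma.$$

Substituting this value turns the lower bound into $Z$. ■

The next lemma contains all of the numerical work. Let $\alpha=3.308$.

**Lemma 3.3** *The following inequalities hold:*

*(a)* $2\bigl(h(h-1)+M\gamma h\bigr)\le\alpha MZ$;

*(b)* $4(h-1)+2M\gamma\le\alpha Z$;

*(c)* $2h\le1.55\,Z$.

**Proof:** We have $\ln\rho\ge-1/(2M-1)$. Since $h\le2M$, we also have $(h-1)/(2M-1)\le h/(2M)=10/11$. Thus

$$\gamma\ge\exp(-10/11)>0.40288.$$

Note that $Z=2M(\frac9{11}+\gamma)-1$.

In (a), the right side minus the left side equals

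$$2M^2\left[\Bigl(\alpha-\frac{20}{11}\Bigr)\gamma-\Bigl(\frac{400}{121}-\frac{9\alpha}{11}\Bigr)\right]+\Bigl(\frac{40}{11}-\alpha\Bigr)M.$$

The bracket exceeds $0.6002-0.5993>0$, and the last term is positive.

In (b), the right side minus the left side equals

$$2M\left[(\alpha-1)\gamma-\frac{40-9\alpha}{11}\right]+(4-\alpha).$$

The bracket exceeds $0.92984-0.92982>0$, and the last term is positive.

For (c), since $M\ge11$, we have $Z\ge(\frac{17}{11}+2\gamma)M>2.35M$. Hence $1.55Z>3.64M>2h$. ■

We can now summarize the properties of one round.

**Theorem 3.4** *Let $\pi=Z/(2N)>0$. For every object $p$, label $i$ and edge $e=\{p,q\}$,*

$$\Pr[\phi(x_p)\ne\bot]\ge\pi,\qquad\Pr[\phi(x_p)=i]\le1.55\,\pi\,x_p(i),\qquad\mathbf E\bigl[\hat d(\phi(x_p),\phi(x_q))\bigr]\le\alpha\pi D_e.$$

**Proof:** The first two bounds follow from Lemma 3.2 and Lemma 3.3(c).

For the third, consider the seminorm $\|z\|=\sum_I\|z\|_I$, and let $\chi_i$ be the unit vector of label $i$. By Fact 2.1,

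$$\|\chi_i\|=2\sum_{j=1}^{h-1}j+M\gamma h=h(h-1)+M\gamma h\qquad\text{and}\qquad\|\chi_i-\chi_{i+1}\|=4(h-1)+2M\gamma.$$

Lemma 3.3(a) gives $\|\chi_i-\chi_j\|\le\|\chi_i\|+\|\chi_j\|\le\alpha ZM$. Lemma 3.3(b), summed over the consecutive labels between $i$ and $j$, gives $\|\chi_i-\chi_j\|\le\alpha Z|i-j|$. Together they show that

$$\|\chi_i-\chi_j\|\le\alpha Z\,d(i,j).$$

The constraints of the relaxation imply $x_p-x_q=\sum_{i,j}y_e(i,j)(\chi_i-\chi_j)$, so $\|x_p-x_q\|\le\alpha ZD_e$. Averaging Lemma 3.1 over the $N$ windows, we get

$$\mathbf E\bigl[\hat d(\phi(x_p),\phi(x_q))\bigr]\le\frac{\|x_p-x_q\|}{2N}\le\alpha\pi D_e.\qquad■$$

To follow the algorithm over many rounds, we assign a potential $\Phi(g)$ to each partial labeling $g:P\to L\cup\{\bot\}$. It is the sum of one term for each object and one for each edge.

- An object $p$ contributes $c(p,g(p))$ if it is labeled, and $1.55A_p$ otherwise.
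- An edge $e=\{p,q\}$ contributes $w_e\,\hat d(g(p),g(q))$ if at least one of its ends is labeled, and $\alpha w_eD_e$ otherwise.

When no object is labeled, the potential is $1.55A_{LP}+\alpha S_{LP}$. When every object is labeled, it is $Q(g)$.

**Lemma 3.5** *If one round of the algorithm turns a partial labeling $g$ into $g'$, then $\mathbf E[\Phi(g')]\le\Phi(g)$.*

**Proof:** We consider each term separately. The term of a labeled object does not change, nor does the term of an edge with both ends labeled. An edge with exactly one labeled end contributes $w_eM$ before the round and at most $w_eM$ after it.

For an unlabeled object $p$, Theorem 3.4 bounds the expected change by

$$\sum_i\Pr[\phi(x_p)=i]\,c(p,i)-1.55A_p\Pr[\phi(x_p)\ne\bot]\le1.55\pi A_p-1.55A_p\pi=0.$$

For an edge $e=\{p,q\}$ with both ends unlabeled, the expected change is

$$w_e\Bigl(\mathbf E\bigl[\hat d(\phi(x_p),\phi(x_q))\bigr]-\alpha D_e\Pr\bigl[\phi(x_p)\ne\bot\text{ or }\phi(x_q)\ne\bot\bigr]\Bigr).$$

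By Theorem 3.4, the expectation is at most $\alpha\pi D_e$ and the probability is at least $\pi$. So this change is also at most zero. ■

Our main theorem follows by making the choices of each round greedily with respect to $\Phi$.

**Theorem 3.6** *Given an instance of metric labeling with the truncated linear metric and a feasible rational solution of its earthmover relaxation, one can find in deterministic polynomial time a labeling $f$ with*

$$Q(f)\le1.55\,A_{LP}+3.308\,S_{LP}.$$

*In particular, the problem has a deterministic polynomial-time 3.308-approximation algorithm, and the integrality gap of the relaxation for this metric is at most 3.308.*

**Proof:** Let $g$ be a partial labeling that leaves some object unlabeled. Call an outcome of a round *productive* if it labels at least one more object. An unproductive outcome leaves $\Phi$ unchanged, and a round is productive with probability at least $\pi>0$. By Lemma 3.5, some productive outcome therefore has $\Phi(g')\le\Phi(g)$.

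Such an outcome can be found by enumeration. There are $2Nh$ choices of window, side and rank. Once these are fixed, the outcome depends only on how $\theta$ compares with the values of the list at the vectors $x_p$. There are at most $(2h-1)n$ such values. The outcome is constant on each interval $(a,b]$ between consecutive values, with 0 included as an endpoint, and no object is labeled when $\theta$ exceeds them all. It thus suffices to try each positive value as $\theta$.

Since $h$ and $N$ are $O(l)$, this gives $O(nl^3)$ candidates. For each of them the potential can be computed exactly in polynomial time. We apply the productive candidate of least potential and repeat.

After at most $n$ rounds we have a complete labeling $f$. The potential has never increased, so $Q(f)\le1.55A_{LP}+\alpha S_{LP}$.

Finally, the relaxation has polynomial size, so an optimal solution can be computed in polynomial time. Starting from that solution gives

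$$Q(f)\le3.308\,(A_{LP}+S_{LP})\le3.308\,Q(f^*).\qquad■$$

## References

[1] Y. Boykov, O. Veksler and R. Zabih. Markov random fields with efficient approximations. In *Proc. IEEE CVPR*, 1998.

[2] Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Analysis and Machine Intelligence* 23(11), 2001.

[3] C. Chekuri, S. Khanna, J. Naor and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM J. Discrete Mathematics* 18(3), 2005. Preliminary version in *Proc. SODA*, 2001.

[4] A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *Proc. 32nd ACM STOC*, 652–658, 2000.

[5] H. Ishikawa and D. Geiger. Segmentation by grouping junctions. In *Proc. IEEE CVPR*, 1998.

[6] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM* 49(5), 2002.

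[7] M. P. Kumar. Rounding-based moves for metric labeling. In *Advances in Neural Information Processing Systems* 27, 109–117, 2014.

[8] M. P. Kumar, O. Veksler and P. H. S. Torr. Improved moves for truncated convex models. *J. Machine Learning Research* 12, 31–67, 2011.

[9] C. T. Li and V. Anantharam. Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388, 2019.

[10] R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. In *Proc. 40th ACM STOC*, 2008.
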